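# Distributed Voltage Control with Inexact Line Reactances: The Local Stability Margin on Linearized Radial Networks Is of Order 1/log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DIST-OPT voltage control algorithm of Magnússon, Qu and Li needs the line impedances of the network. We ask how accurately they must be known. We consider reactive power control under the linearized power flow model, on radial networks with $N$ buses and known topology. We prove that the largest relative error in the line reactances that is always safe for local stability is of order $1/\log N$. If the logarithm of every reactance is known to within $1/(170\log 9N)$, then every nondegenerate equilibrium is locally exponentially stable for small step-sizes and bounded delays. This tolerance does not depend on the reactances, costs, loads or limits. Conversely, for large $N$ there is a strictly feasible problem in which errors of order $1/\log N$ make the only equilibrium unstable for all small step-sizes. For all but countably many of these step-sizes, the voltage violation does not tend to zero. Hence no fixed accuracy suffices for all radial networks. The main tool is an inequality on trees that bounds how far the phases of complex potentials and injections must move when the reactances change.

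## Nomenclature

### A. Parameters

| Symbol | Meaning |
|---|---|
| $N$, $\mathcal N$ | Number and set of buses, without the substation $0$ |
| $\sigma_i$, $\mathcal C_i$ | Parent and children of bus $i$; line $i$ joins $i$ to $\sigma_i$ |
| $\mathcal P_i$ | Lines between bus $i$ and the substation |
| $x_i$, $\hat x_i$ | True and modeled reactance of line $i$ |
| $X$, $\hat X$ | True and modeled sensitivity matrices, with inverses $L$, $\hat L$ |
| $\delta$, $\gamma$, $H$ | Model error, step-size, bound on end-to-end delays |

### B. Variables and Functions

| Symbol | Meaning |
|---|---|
| $q$, $v$ | Reactive powers and squared voltage magnitudes |
| $\underline\lambda$, $\bar\lambda$, $\lambda$ | Dual variables of the voltage limits; $\lambda=\underline\lambda-\bar\lambda$ |
| $z$, $\Phi$ | Local prices and local control law |

### C. Notations

The imaginary unit is $\mathbf i$, the conjugate (transpose) of $z$ is $z^*$, and $\arg$ takes values in $(-\pi,\pi]$. The entrywise product is $\circ$, and $A[\mathcal I,\mathcal J]$ is a submatrix of $A$. Logarithms are natural.

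## I. Introduction

### A. Motivation

Magnússon, Qu and Li [1] showed that dual decomposition for voltage control can be run on a radial network using only messages between neighbors. Their algorithm, DIST-OPT, applies the sensitivity matrix twice in each iteration. The grid applies it when it turns injections into voltages. The buses apply it when they turn dual variables into prices. The convergence proof needs the two copies to agree.

Line data are never exact. With wrong reactances the messages still compute the sensitivity matrix of a radial network, but it is a different network on the same tree, and the iteration is no longer a gradient method. A simulation in [1] shows no visible harm from errors of 20%. It is therefore natural to ask whether some fixed accuracy is enough on every radial network and, if not, how the required accuracy depends on the size of the network.

### B. Related Work

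Robustness to modeling errors has been observed in simulations [1], [2] and on a physical feeder [3]. The authors of [3] describe its analysis as an open question.

The closest guarantees use strong monotonicity. Colombino, Simpson-Porco and Bernstein [4] give matrix inequality tests that certify a given system and uncertainty set, with the output limits replaced by penalties. Lorenz and Schneppe [5] treat a primal-dual method with a mismatched adjoint, when the mismatch is small relative to the primal and dual strong convexity constants. Those results are global, but their tolerances depend on the conditioning of the problem. The same is true of the usual eigenvalue perturbation bounds, and the conditioning is not bounded in terms of $N$. Another approach is to learn the network online [6], [7], which requires a different controller.

On a feeder without branches, the total positivity theory of Gantmacher and Krein [8] shows that the relevant eigenvalues stay real and nonnegative for errors of any size. We know of no earlier result that determines the tolerance for branched feeders.

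### C. Main Contributions

We determine the worst-case tolerance of reactive power DIST-OPT on the linearized model, up to a constant factor.

1. Relative reactance errors of size $\delta$ turn the eigenvalues of the feedback loop by at most $256\,\delta\log(9N)$ radians (Theorem 1). No condition number appears in this bound.
2. Errors below a constant times $1/\log N$ therefore preserve the local stability of every nondegenerate equilibrium, for small step-sizes (Theorem 2).
3. The logarithm is necessary. For every $\delta\in(0,1]$, the algorithm fails on some network with $e^{O(1/\delta)}$ buses and errors of at most $\delta$ (Theorem 3).

The stability guarantee is local. The constants in the two bounds are far apart, so the results do not give the practical tolerance of a particular feeder.

We borrow several ideas. Bounding eigenvalue angles by adding the phases of the factors of a loop is the small-phase argument of control theory [9]. Our main inequality is proved with a potential that is monotone along the tree, in the style of the Bellman function method [10]. The real case of Lemma 1 also follows, without explicit constants, from the all-minors matrix-tree theorem [11] and Rockafellar's elementary vectors [12]. The new part is the complex case with its logarithmic bound.

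## II. System Model and Problem Formulation

### A. System Model: Linearized Branch Flow for Radial Networks

The network is a tree on $\{0\}\cup\mathcal N$ rooted at the substation, and line $i$ has reactance $x_i>0$. As in [1], we use the linear DistFlow model [13]:
$$v(q)=Xq+v^0,\qquad X_{ij}=2\sum_{k\in\mathcal P_i\cap\mathcal P_j}x_k. \tag{1}$$
The vector $v^0$ accounts for the substation voltage and the fixed injections. The inverse $L=X^{-1}$ is the grounded Laplacian of the tree:
$$z^*Lv=\sum_{i\in\mathcal N}\frac{(z_i-z_{\sigma_i})^*(v_i-v_{\sigma_i})}{w_i},\qquad w_i=2x_i, \tag{2}$$
for all $v,z\in\mathbb C^N$, with the convention $v_0=z_0=0$. We call $w_i$ the *length* of line $i$.

### B. Optimal Voltage Control

The problem is
$$\min_q\ \sum_{i\in\mathcal N}\Big(\frac{a_i}{2}q_i^2+b_iq_i\Big)\quad\text{subject to}\quad \underline v\le v(q)\le\bar v,\quad \underline q\le q\le\bar q, \tag{3}$$
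where $a_i>0$, all limits are finite, and $\underline v<\bar v$. It is *strictly feasible* if $\underline v<v(q^\circ)<\bar v$ for some $q^\circ\in[\underline q,\bar q]$.

### C. Modeling Errors

The buses know the tree but use reactances $\hat x_i>0$. These define $\hat X$ and $\hat L$ through (1) and (2). The model has *error at most* $\delta$ if
$$|\log(\hat x_i/x_i)|\le\delta\quad\text{for all } i\in\mathcal N.$$

## III. Algorithm and Main Results

### A. Algorithm

The following is the algorithm of [1] with fixed active powers and with $\hat X$ in place of $X$.

**DIST-OPT with an inexact model**

**STEP 1 (Initialization).** All dual variables, prices and messages are zero for $t\le0$.

**STEP 2 (Local Control).** Bus $i$ injects $q_i(t)=\Phi_i(z_i(t))$, where $\Phi_i(s)$ is the projection of $(s-b_i)/a_i$ onto $[\underline q_i,\bar q_i]$.

**STEP 3 (Local Measurement).** Bus $i$ measures $v_i(t)=v_i(q(t))$ and sets
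$$\underline\lambda_i(t+1)=[\underline\lambda_i(t)+\gamma(\underline v_i-v_i(t))]_+,\qquad \bar\lambda_i(t+1)=[\bar\lambda_i(t)+\gamma(v_i(t)-\bar v_i)]_+.$$

**STEP 4 (Communication and Local Computation).** Neighbors exchange the partial sums of [1], with bus $i$ using the coefficient $\hat X_{ii}$. Each bus then updates its price.

We need only the outcome of Step 4. By [1, Lemma 2], applied to the modeled network, bounded link delays give
$$z_i(t)=\sum_{j\in\mathcal N}\hat X_{ij}\,\lambda_j(t-\tau_{ij}(t)),\qquad 0\le\tau_{ij}(t)\le H, \tag{4}$$
for some finite $H$. Without link delays, $\tau_{ij}$ is a constant determined by the number of lines between $i$ and $j$. The state of the iteration consists of the last $H+1$ dual iterates.

An *equilibrium* is a constant trajectory, with values $\lambda^\star$, $z^\star=\hat X\lambda^\star$ and $q^\star=\Phi(z^\star)$. It satisfies all the limits in (3). If (3) is strictly feasible, then an equilibrium exists and $q^\star$ is unique (Lemma 4 in Appendix B). Let $\mathcal I$ be the set of buses whose voltage is at a limit. We use the standard nondegeneracy conditions.

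**Definition 1.** An equilibrium is *nondegenerate* if the following hold.

1. Every voltage limit that holds with equality has a positive dual variable.
2. Each $\Phi_i$ is affine near $z_i^\star$. We denote its slope by $D_{ii}\in\{0,1/a_i\}$.
3. $X[\mathcal I,\mathcal J]$ has full row rank, where $\mathcal J=\{i:D_{ii}>0\}$.

Near such an equilibrium the iteration is governed by the *loop matrix*
$$M=(XD\hat X)[\mathcal I,\mathcal I],\qquad D=\operatorname{diag}(D_{11},\dots,D_{NN}). \tag{5}$$

### B. Main Results

**Theorem 1.** *Consider a radial network with $N$ buses and a model with error at most $\delta$. Let $D$ and $E$ be nonnegative diagonal matrices. Then every nonzero eigenvalue $\nu$ of $EXD\hat X$ satisfies*
$$|\arg\nu|\le256\,\delta\log(9N).$$

**Theorem 2.** *Suppose that (1) holds and that the model has error at most $1/(170\log 9N)$. Then for every nondegenerate equilibrium and every delay bound $H$ there is $\gamma_0>0$ such that the equilibrium is locally exponentially stable for all $\gamma\in(0,\gamma_0)$.*

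*Proof.* See Appendix A for both theorems. ∎

The number $\gamma_0$ depends on the problem, but the tolerance depends only on $N$. The next theorem shows that its order cannot be improved.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1]$ and every $N\ge e^{C/\delta}$ there are a radial network with $N$ buses, a model with error at most $\delta$, a strictly feasible problem (3) and a number $\gamma_0>0$ such that, under (1) and without link delays:*

*a) There is exactly one equilibrium. It is nondegenerate, and it is unstable for every $\gamma\in(0,\gamma_0)$.*

*b) For all but countably many $\gamma\in(0,\gamma_0)$, the trajectory started by Step 1 satisfies*
$$\limsup_{t\to\infty}\ \max_{i}\,(\underline v_i-v_i(t))>0.$$

*Proof.* See Appendix B. ∎

Call $\delta$ *safe* for $N$ buses if, for all networks of that size, all problems (3) and all models with error at most $\delta$, every nondegenerate equilibrium is locally exponentially stable for all sufficiently small step-sizes, without link delays. Let $\delta^\star(N)$ be the supremum of the safe values.

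**Corollary 1.** *For all $N\ge e^{C}$,*
$$\frac1{170\log(9N)}\le\delta^\star(N)\le\frac{C}{\log N}.$$

### C. Extension to Active Power and Limits of the Setting

All three theorems hold for control by active power alone, with the resistances $r_i$ and their matrix $R$ in place of $x_i$ and $X$.

Theorem 2 also covers joint control with uniform ratios, that is, $R=\rho X$ and $\hat R=\hat\rho\hat X$ with $\rho,\hat\rho>0$. The loop matrix is then (5) with $D=\rho\hat\rho D^{\rm P}+D^{\rm Q}$, where $D^{\rm P}$ and $D^{\rm Q}$ contain the slopes of the two control laws. The proof is unchanged.

Two examples show that the restrictions are needed. In both, the network is a path with two buses and both voltages are at a limit.

*Joint control with nonuniform ratios.* Suppose that only the two inputs of bus 2 are unsaturated. Then $\det M$ has the sign of $(r_1x_2-r_2x_1)(\hat r_1\hat x_2-\hat r_2\hat x_1)$. If the two ratios $r_i/x_i$ are close enough but distinct, an arbitrarily small error gives $M$ a negative eigenvalue.

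*Errors in cumulative reactances.* The simulation in [1] perturbs the coefficients $X_{ii}$ directly. With both reactive powers unsaturated, $\det M$ has the sign of $\hat X_{11}(\hat X_{22}-\hat X_{11})$. If the second line is short enough, an arbitrarily small relative error in $X_{22}$ gives $M$ a negative eigenvalue.

## IV. Intuition Behind the Results

With an exact model, stability follows from the identity $z^*q=\lambda^*v$, which holds whenever $z=X\lambda$ and $v=Xq$. The identity fails when $z=\hat X\lambda$. Our remedy is to replace $(\lambda,z)$ by a pair that belongs to the true network. The magnitudes of the entries may change greatly, because only their phases enter the stability argument. Set
$$K=128\log(9N).$$

**Lemma 1.** *Suppose that the model has error at most $\delta$, and let*
$$\mathcal K=\{\zeta\in\mathbb C:\ |\operatorname{Im}\zeta|\le K\delta,\ \ |\operatorname{Re}\zeta|\le(K+33N)\delta\}.$$
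*For every $\lambda\in\mathbb C^N$ and $z=\hat X\lambda$ there are $\zeta,\eta\in\mathcal K^N$ such that the vectors $\tilde z_i=e^{\zeta_i}z_i$ and $\tilde\lambda_i=e^{\eta_i}\lambda_i$ satisfy $\tilde z=X\tilde\lambda$. If $\lambda$ is real, then $\zeta$ and $\eta$ can be chosen real.*

We prove this in Appendix C by deforming $\hat x$ into $x$. By duality, each infinitesimal step is possible because of the following inequality, which is proved in Appendix D.

**Lemma 2.** *Let $v,z\in\mathbb C^N$, $q=Lv$ and $\lambda=Lz$, and put*
$$S=\sum_i\big(|z_i^*q_i|+|\lambda_i^*v_i|\big),\qquad S^{\rm im}=\sum_i\big(|\operatorname{Im}z_i^*q_i|+|\operatorname{Im}\lambda_i^*v_i|\big).$$
*Then*
$$\sum_i\frac{\big|\operatorname{Im}\,(z_i-z_{\sigma_i})^*(v_i-v_{\sigma_i})\big|}{w_i}\le KS+33NS^{\rm im}. \tag{6}$$

The logarithm in $K$ is an entropy: it measures how evenly $S$ is spread over the buses.

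The counterexample shows where this logarithm comes from. A lateral with $m$ sections and regulated side buses attenuates a signal by a factor $\theta=e^{-\Theta(m)}$. If every section is wrong by $\delta$, then the modeled attenuation $\hat\theta$ is much smaller than $\theta$ once $m\gg1/\delta$. One such lateral affects the main feeder only at order $\theta^2$. However, about $\theta^{-2}=e^{O(1/\delta)}$ of them together turn an eigenvalue into the left half-plane. Appendix E makes this precise.

**Lemma 3.** *There is an absolute constant $C$ such that for $\delta\in(0,1]$ and $N\ge e^{C/\delta}$ there are a radial network with $N$ buses, a model with error at most $\delta$, a set $\mathcal I$ and a positive diagonal matrix $D$ for which (5) has a simple eigenvalue with negative real part.*

## V. Conclusion

On linearized radial networks with $N$ buses, reactive power DIST-OPT with a small step-size keeps its nondegenerate equilibria locally stable under relative reactance errors of order $1/\log N$. In the worst case it tolerates no more. We have not proved global convergence under errors of this size, and we have not treated the nonlinear AC model. Our counterexample uses widely different line lengths and costs, so feeders with comparable parameters may have a larger margin.

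## References

[1] S. Magnússon, G. Qu, and N. Li, "Distributed optimal voltage control with asynchronous and delayed communication," arXiv:1903.01065.

[2] G. Qu and N. Li, "Optimal distributed feedback voltage control under limited reactive power," arXiv:1810.11121.

[3] L. Ortmann, A. Hauswirth, I. Caduff, F. Dörfler, and S. Bolognani, "Experimental validation of feedback optimization in power distribution grids," *Electric Power Systems Research*, 2020, arXiv:1910.03384.

[4] M. Colombino, J. W. Simpson-Porco, and A. Bernstein, "Towards robustness guarantees for feedback-based optimization," *IEEE Conf. Decision and Control*, 2019, arXiv:1905.07363.

[5] D. A. Lorenz and F. Schneppe, "Chambolle-Pock's primal-dual method with mismatched adjoint," arXiv:2201.04928.

[6] H. Xu, A. D. Domínguez-García, V. V. Veeravalli, and P. W. Sauer, "Data-driven voltage regulation in radial power distribution systems," arXiv:1901.03173.

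[7] C. Yeh, J. Yu, Y. Shi, and A. Wierman, "Online learning for robust voltage control under uncertain grid topology," *IEEE Trans. Smart Grid*, 2024, arXiv:2306.16674.

[8] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.

[9] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, 2020.

[10] F. Nazarov, S. Treil, and A. Volberg, "The Bellman functions and two-weight inequalities for Haar multipliers," *J. Amer. Math. Soc.*, 1999.

[11] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, 1982.

[12] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, 1969.

[13] M. E. Baran and F. F. Wu, "Network reconfiguration in distribution systems for loss reduction and load balancing," *IEEE Trans. Power Delivery*, 1989.

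[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

## Appendix A. Stability: Proof of Theorems 1 and 2

**Proof of Theorem 1.** The claim is $|\arg\nu|\le2K\delta$, so we may assume $K\delta<\pi/2$. Let $EXD\hat X\lambda=\nu\lambda$ with $\lambda\ne0$ and $\nu\neq0$. Put $z=\hat X\lambda$, $q=Dz$ and $v=Xq$. Then $Ev=\nu\lambda$, so $\lambda_i=0$ whenever $E_{ii}=0$.

Take $\tilde z$ and $\tilde\lambda$ from Lemma 1. Since $X$ is real and symmetric, $\tilde z^*q=\tilde\lambda^*v$. This reads
$$\sum_ie^{\zeta_i^*}D_{ii}|z_i|^2=\nu\sum_{i:E_{ii}>0}e^{\eta_i^*}\frac{|\lambda_i|^2}{E_{ii}}.$$
All terms of both sums lie in the pointed convex cone $|\arg(\cdot)|\le K\delta$. The second sum is nonzero, and hence so is the first. Therefore $|\arg\nu|\le2K\delta$. ∎

**Proof of Theorem 2.** Apply Theorem 1 with $E$ equal to the indicator matrix of $\mathcal I$. Since $256/170<\pi/2$, every nonzero eigenvalue of $M$ has positive real part.

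Next we show that $M$ is nonsingular. Suppose that $\lambda$ is supported on $\mathcal I$ and $M\lambda_{\mathcal I}=0$. With the notation above, $v$ vanishes on $\mathcal I$, so $\tilde z^*q=\tilde\lambda^*v=0$. This forces $z$, and hence $\tilde z$, to vanish on $\mathcal J$. Thus $X[\mathcal J,\mathcal I]\tilde\lambda_{\mathcal I}=0$, and the rank condition gives $\tilde\lambda=0$. So $\lambda=0$.

By Lyapunov's theorem there are a norm and $c>0$ such that $\|I-\gamma M\|\le1-c\gamma$ for all small $\gamma$. Fix such a $\gamma$ and start close to the equilibrium. The dual variables of the slack limits become zero in one iteration, and they remain zero while the trajectory stays close. After $H$ further iterations, $y=\lambda_{\mathcal I}-\lambda^\star_{\mathcal I}$ satisfies
$$y(t+1)=y(t)-\gamma\sum_{k=0}^HM_k(t)\,y(t-k),\qquad\sum_{k=0}^HM_k(t)=M. \tag{7}$$The matrices $M_k(t)$ come from (4) and are uniformly bounded. Using (7) to bound the differences $y(t)-y(t-k)$, we get after $H$ more iterations
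$$\|y(t+1)\|\le(1-c\gamma+c_1\gamma^2)\max_{t-2H\le s\le t}\|y(s)\|,$$
where $c_1$ does not depend on $\gamma$. The factor is less than one for small $\gamma$. The finitely many initial iterations enlarge the deviation by at most a constant factor, because the update is Lipschitz. So the trajectory stays close and converges geometrically. ∎

## Appendix B. Failure: Proof of Theorem 3

We first record two facts about equilibria. Write $q(\lambda)=\Phi(\hat X\lambda)$.

**Lemma 4.** *Suppose that $q^\circ\in[\underline q,\bar q]$ satisfies all voltage limits with slack at least $\epsilon>0$.*

*a) The set of $\lambda\in\mathbb R^N$ such that $\operatorname{sgn}(\lambda_i)\,(v_i(q(\lambda))-v_i(q^\circ))\le-\epsilon/2$ whenever $|\lambda_i|>1$ is bounded.*

*b) An equilibrium exists, and all equilibria have the same injections.*

*Proof.* By the real case of Lemma 1, for every real $\lambda$ there are weights $\omega_i,\omega_i'$ in a fixed compact subinterval of $(0,\infty)$ such that
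$$\sum_i\omega_i\lambda_i(Xy)_i=\sum_i\omega_i'(\hat X\lambda)_i\,y_i\quad\text{for all }y\in\mathbb R^N. \tag{8}$$
Take $y=q(\lambda)-q^\circ$, which is bounded. Monotonicity of $\Phi_i$ gives $((\hat X\lambda)_i-a_iq_i^\circ-b_i)\,y_i\ge0$, so the right side of (8) is bounded below. On the set in a), the left side tends to $-\infty$ as $\|\lambda\|\to\infty$. This proves a).

For existence, clip the delay-free dual update to $[0,\Lambda]^{2N}$ and take a Brouwer fixed point. At this point $\underline\lambda_i>0$ implies $v_i\le\underline v_i$, and $\bar\lambda_i>0$ implies $v_i\ge\bar v_i$. So at most one of the two is positive, and a) bounds the fixed point independently of $\Lambda$. For large $\Lambda$ it is an equilibrium.

The differences between two equilibria satisfy $\Delta\lambda_i\Delta v_i\le0$ by complementarity. They also satisfy $\Delta z_i\Delta q_i\ge a_i(\Delta q_i)^2$. Applying (8) to $\Delta\lambda$ with $y=\Delta q$ gives $\Delta q=0$. ∎

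**Proof of Theorem 3.** Take the network, $\mathcal I$, $D$ and the simple eigenvalue $\nu_0$ from Lemma 3. Without link delays, the matrices $M_k$ in (7) are constant. By the implicit function theorem there are functions $\nu(\gamma)$ and $\xi(\gamma)\ne0$, analytic on some interval $(-\gamma_0,\gamma_0)$, such that $\nu(0)=\nu_0$, $\operatorname{Re}\nu(\gamma)<0$ and
$$\xi^{\mathsf T}\Big(\nu I-\sum_k\kappa^{-k}M_k\Big)=0,\qquad\kappa=1-\gamma\nu\ne0. \tag{9}$$
For $\xi^{\mathsf T}$ one can take a row of the adjugate. Note that $|\kappa|>1$ for $\gamma>0$.

Choose $\lambda^\star$ positive on $\mathcal I$ and zero elsewhere, with $\xi(0)^{\mathsf T}\lambda^\star_{\mathcal I}\ne0$. Set
$$a_i=1/D_{ii},\qquad b=0,\qquad q^\star=D\hat X\lambda^\star,\qquad\underline q=q^\star-\mathbf 1,\qquad\bar q=q^\star+\mathbf 1.$$
Put $\underline v_i=v_i(q^\star)$ for $i\in\mathcal I$. Choose all other voltage limits so wide that they hold strictly on all of $[\underline q,\bar q]$. The point $q^\star+\frac12\mathbf 1$ is strictly feasible.

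*Proof of a).* By construction, $\lambda^\star$ is a nondegenerate equilibrium. It is the only one, because $q^\star$ is unique and unsaturated and $\hat X$ is invertible. By (9), the recursion (7) has a mode that grows like $|\kappa|^t$. Since (7) is exact near the equilibrium, the equilibrium is unstable.

*Proof of b).* On the trajectory from Step 1, $\lambda(t)$ is nonnegative and supported on $\mathcal I$. Part b) follows from two claims.

- **Claim 1.** If $\limsup_t\max_i(\underline v_i-v_i(t))\le0$, then $\lambda(t)\to\lambda^\star$.
- **Claim 2.** We have $\lambda(t)\to\lambda^\star$ for at most countably many $\gamma\in(0,\gamma_0)$.

*Proof of Claim 1.* Call a sequence $t_j\to\infty$ *quiet* if
$$\max_{t_j-H\le s\le t_j}\|\lambda(s+1)-\lambda(s)\|\to0.$$
Along a quiet sequence, $q(t_j)-q(\lambda(t_j))\to0$ and
$$\min\{\lambda_i(t_j),\,\gamma(v_i(t_j)-\underline v_i)\}=\lambda_i(t_j)-\lambda_i(t_j+1)\to0.$$
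So $\lambda(t_j)$ is bounded by Lemma 4a), and each of its limit points is an equilibrium. Hence $\lambda(t_j)\to\lambda^\star$.

Fix a positive vector $u$ and put $f(t)=u^{\mathsf T}\lambda(t)$. By hypothesis, the positive parts of the increments of $\lambda$ tend to zero. So a sequence is quiet as soon as
$$\liminf_j\,[f(t_j+1)-f(t_j-H)]\ge0.$$
This holds if $f(t_j+1)\to\limsup f$, where we choose record values if $f$ is unbounded. Hence $\limsup f=u^{\mathsf T}\lambda^\star$. It also holds if $f(t_j-H)\to\liminf f$, so $\liminf f=u^{\mathsf T}\lambda^\star$. Since $u>0$ was arbitrary, $\lambda(t)\to\lambda^\star$.

*Proof of Claim 2.* Define
$$\Xi(t)=\xi^{\mathsf T}y(t)-\gamma\sum_{k=1}^H\sum_{j=1}^k\kappa^{j-1-k}\,\xi^{\mathsf T}M_k\,y(t-j).$$
Whenever (7) holds, (9) gives $\Xi(t+1)=\kappa\,\Xi(t)$. If $\lambda(t)\to\lambda^\star$, then (7) eventually holds and $\Xi(t)\to0$. Since $|\kappa|>1$, we must have $\Xi(t)=0$ for some $t$.

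Fix $t$. There are finitely many ways to choose an affine piece of every projection up to iteration $t$. For each choice, the dual iterates are polynomials in $\gamma$ that vanish at $\gamma=0$. So for each $\gamma$, the number $\Xi(t)$ is the value of one of finitely many functions that are analytic on $(-\gamma_0,\gamma_0)$. Each of them equals $-\xi(0)^{\mathsf T}\lambda_{\mathcal I}^\star\ne0$ at $\gamma=0$, so each has at most countably many zeros. Taking the union over $t$ proves the claim. ∎

## Appendix C. Proof of Lemma 1

For $s\in[0,1]$, let $L(s)$ be the Laplacian (2) for the reactances $\hat x_i^{1-s}x_i^s$. A dot denotes $d/ds$. Fix $s$ and $z\in\mathbb C^N$, write $L=L(s)$, and let $\lambda=Lz$. We first show that there are $\zeta,\eta\in\mathcal K^N$ with
$$\dot Lz=\eta\circ\lambda-L(\zeta\circ z). \tag{10}$$

The possible right sides of (10) form a compact convex set. Every real linear functional on $\mathbb C^N$ has the form $y\mapsto\operatorname{Im}(y^*v)$ for some $v\in\mathbb C^N$. For a complex number $u$,
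$$\max_{\zeta\in\mathcal K}\operatorname{Im}(\zeta^*u)=\delta\big(K|\operatorname{Re}u|+(K+33N)|\operatorname{Im}u|\big)\ge\delta\big(K|u|+33N|\operatorname{Im}u|\big).$$
So the maximum of the functional over the set is at least $\delta(KS+33NS^{\rm im})$, in the notation of Lemma 2.

On the other hand, differentiating (2) shows that $\operatorname{Im}(z^*\dot Lv)$ is at most $\delta$ times the left side of (6). By Lemma 2, no functional separates $\dot Lz$ from the set. This proves (10).

It follows that the sets
$$\mathcal F(s,z)=\big\{u\in\mathbb C^N:\ u_i\in z_i\mathcal K\ \text{ and }\ (L(s)u+\dot L(s)z)_i\in(L(s)z)_i\,\mathcal K\ \text{ for all }i\big\}$$
are nonempty, compact and convex. The map $\mathcal F$ has a closed graph and grows at most linearly in $z$. Under these conditions, the inclusion $\dot z\in\mathcal F(s,z)$ has an absolutely continuous solution on $[0,1]$ from every initial point [14, §7].

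Start the solution at the vector $z$ of the lemma. Each coordinate $f$ of $z(s)$ or of $L(s)z(s)$ satisfies $\dot f\in f\mathcal K$ almost everywhere. By Gronwall's inequality, $f$ is either identically zero or never zero. In the second case,
$$f(1)=f(0)\exp\int_0^1\frac{\dot f}{f}\,ds,$$
and the integral lies in $\mathcal K$ by convexity. So $\tilde z=z(1)$ and $\tilde\lambda=L(1)z(1)$ have the required form.

If $z$ is real, then the real parts of $\zeta$ and $\eta$ also solve (10), and the same argument runs in $\mathbb R^N$. ∎

## Appendix D. Proof of Lemma 2

Regard line $i$ as an interval of length $w_i$ that starts at bus $i$ and ends at $\sigma_i$. Extend $v$ and $z$ affinely over each line, and let a prime denote the derivative along the line. Both sides of (6) are continuous in $(v,z)$. So we may assume that $v$ and $z$ vanish only at the substation, that $v'$ and $z'$ never vanish, and that
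$$s_i:=|z_iq_i|+|\lambda_iv_i|>0\quad\text{for all }i.$$
Let $S_i$ be the sum of $s_j$ over $i$ and its descendants. By (2), the slopes on the lines satisfy
$$v_i'=\sum_{j\in\mathcal C_i}v_j'-q_i,\qquad z_i'=\sum_{j\in\mathcal C_i}z_j'-\lambda_i. \tag{11}$$

The Wronskians $zv'-z'v$ and $z^*v'-z'^*v$ are constant on each line. By (11), their values on line $i$ are the sums of $\lambda_jv_j-z_jq_j$ and of $\lambda_j^*v_j-z_j^*q_j$, respectively, over $i$ and its descendants. Define
$$U=|v||z|\,\frac{v'}{v},\qquad V=|v||z|\,\frac{z'}{z},\qquad F=\operatorname{Im}(z^*v'-z'^*v),$$
with $U=V=0$ at the substation by continuity. The two Wronskians have moduli $|U-V|$ and $|U-V^*|$. Hence, on line $i$,
$$|\operatorname{Re}U-\operatorname{Re}V|\le S_i,\qquad|\operatorname{Im}U|+|\operatorname{Im}V|\le S_i,\qquad|F|\le S^{\rm im}. \tag{12}$$

We measure distances in $\mathbb C^2$ with the norm $|U|+|V|$. Equation (11) gives the following *junction rule*: the pair $(U,V)$ at the start of line $i$ equals the sum of the pairs at the ends of the lines $j\in\mathcal C_i$, plus a vector of norm $s_i$.

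Finally, put
$$\varphi=|\arg U|,\qquad\psi=|\arg V|,\qquad n=\min\{|U|,|V|\},\qquad\mu=\min\{|\operatorname{Im}U|,|\operatorname{Im}V|\},$$
and define the potential
$$B(U,V)=n\,(\pi-\varphi-\psi),$$
with $B=0$ when $n=0$. The proof consists of four claims.

- **Claim 1.** On line $i$, the pair $(U,V)$ is within distance $2S_i$ of the ray $\{(g,g):g\ge0\}$.
- **Claim 2.** $B$ is 4-Lipschitz on $\mathbb C^2$, and $B(U+g,V+g)$ is nondecreasing in $g\in\mathbb R$. Almost everywhere on each line, $B'\ge|v'||z'|\,\mu/n$, and $B'\ge|v'||z'|$ where $\varphi,\psi\le\pi/2$.
- **Claim 3.** The quantity $A=\sum_i\int_{\text{line }i}|v'||z'|\,\mu/n$ satisfies $A\le16S\log(9N)$.
- **Claim 4.** The left side of (6) is at most $8A+33NS^{\rm im}$.

Claims 3 and 4 together give the lemma.

**Proof of Claim 1.** Let $m=|v||z|$. We have $\operatorname{Re}U=|z|\,|v|'$ and $\operatorname{Re}V=|v|\,|z|'$, so $m'=\operatorname{Re}(U+V)$. We show by induction from the leaves that $m'\ge-S_i$ on line $i$.

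At the start of the line this follows from the junction rule. At any point where $m'<-S_i$, (12) shows that $\operatorname{Re}U$ and $\operatorname{Re}V$ are both negative. Since $|v|$ and $|z|$ are convex, $m''\ge2|v|'|z|'>0$ at such a point. So $m'$ cannot fall below $-S_i$ along the line.

Now take $g=\max\{m'/2,0\}$. Then
$$|\operatorname{Re}U-g|+|\operatorname{Re}V-g|=\max\{|\operatorname{Re}(U-V)|,\,|m'-2g|\}\le S_i.$$
By (12), the imaginary parts add at most $S_i$.

**Proof of Claim 2.** The function $B$ is continuous and piecewise smooth. In each variable, its gradient has radial part at most $\pi$ and angular part at most $1$ in absolute value. Since $\sqrt{\pi^2+1}<4$, it is 4-Lipschitz.

For $\varphi,\psi\in[0,\pi]$, let
$$\Gamma(\varphi,\psi)=\sin\psi+(\pi-\varphi-\psi)\cos\psi.$$
Its derivative in $\psi$ is $-(\pi-\varphi-\psi)\sin\psi$, so its minimum over $\psi$ is attained at $\psi=\pi-\varphi$. Therefore
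$$\Gamma(\varphi,\psi)\ge\sin\varphi,\qquad\text{and}\qquad\Gamma(\varphi,\psi)\ge\Gamma(\varphi,\pi/2)=1\ \text{ if }\varphi,\psi\le\pi/2. \tag{13}$$
By symmetry it suffices to differentiate $B$ where $n=|U|$.

When a real $g$ is added to both variables, $\partial_g|U|=\cos\varphi$, $\partial_g\varphi=-\sin\varphi/|U|$ and $\partial_g\psi\le0$. Hence $\partial_gB\ge\Gamma(\psi,\varphi)\ge0$.

Along a line, $|U|=|v'||z|$ and
$$|z|'=|z'|\cos\psi,\qquad\psi'=-\frac{|z'|}{|z|}\sin\psi,\qquad\varphi'\le0.$$
Hence $B'\ge|v'||z'|\,\Gamma(\varphi,\psi)$. Since $\sin\varphi=|\operatorname{Im}U|/|U|\ge\mu/n$, both bounds follow from (13).

**Proof of Claim 3.** On line $i$, put $G=B+9S_i$. Since $B\ge0$ on the ray, Claims 1 and 2 give $G\ge S_i$.

We show that $G$ is nondecreasing along every path toward the substation. Along a line this is Claim 2. Consider passing from the end of a line $j\in\mathcal C_i$ to the start of line $i$. By the junction rule, and by Claim 1 for the other children, $(U,V)$ changes by $(g,g)$ with $g\ge0$, plus a vector of norm at most $2(S_i-S_j)$. So $B$ drops by at most $8(S_i-S_j)$, and $G$ does not decrease. At the substation $B=0$, so $G\le9S$ everywhere.

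Next we show that, almost everywhere on line $i$,
$$|v'||z'|\,\frac{\mu}{n}\le16\,S_i\,\frac{G'}{G}. \tag{14}$$
If $G\le16S_i$, this is immediate from Claim 2. Otherwise $\pi n\ge B>7G/16>7S_i$, so $n>2S_i$. Claim 1 then forces $\operatorname{Re}U>0$ and $\operatorname{Re}V>0$, and Claim 2 gives $G'\ge|v'||z'|$. Also $\mu/n\le S_i/n\le(16\pi/7)\,S_i/G$. This proves (14).

Let $\Delta_i$ be the increase of $\log G$ along line $i$. Integrating (14) and exchanging the sums gives
$$A\le16\sum_iS_i\Delta_i=16\sum_js_j\sum_{i\in\mathcal P_j}\Delta_i\le16\sum_js_j\log\frac{9S}{s_j}\le16S\log(9N).$$
The last step is Jensen's inequality.

**Proof of Claim 4.** Let $h=\operatorname{Im}(z^*v)$. On line $i$ we have $h''=2k_i$, where $k_i=\operatorname{Im}(z'^*v')$ is constant. The left side of (6) equals $\sum_iw_i|k_i|$. Let $I_i$ be the part of line $i$ on which $k_ih<0$. It is an interval, possibly empty, because $k_ih$ is convex. Denote its length by $|I_i|$.

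Let $\chi(h)=\tanh(h/\epsilon)$. Integration by parts shows that $\int\chi(h)h''$ over a line is at most the increase of $\chi(h)h'$ along it. Sum this over all lines. By (11), the boundary terms at bus $i$ add up to $\chi(h_i)\operatorname{Im}(z_i^*q_i+\lambda_i^*v_i)$, and those at the substation vanish. Letting $\epsilon\to0$ gives
$$2\sum_i|k_i|\,(w_i-2|I_i|)\le S^{\rm im}. \tag{15}$$

It remains to bound $|k_i||I_i|$. Write $v'/v=\alpha+\mathbf i\beta$. Then
$$k_i=\alpha\operatorname{Im}(z'^*v)+\beta\operatorname{Re}(z'^*v),\qquad\operatorname{Im}(z'^*v)=\alpha h+\beta\operatorname{Re}(z^*v)-F,$$
and therefore
$$k_i=\alpha^2h+\beta\big(\alpha\operatorname{Re}(z^*v)+\operatorname{Re}(z'^*v)\big)-\alpha F.$$
On $I_i$, the term $\alpha^2h$ is zero or has the sign opposite to that of $k_i$. So on $I_i$,
$$|k_i|\le|\beta|\,(|U|+|V|)+|\alpha||F|\le\big(|\operatorname{Im}U|+S^{\rm im}\big)\,\Omega,\qquad\Omega:=\frac{|v'|}{|v|}+\frac{|z'|}{|z|}.$$
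Exchanging $v$ and $z$ leaves $I_i$ unchanged and gives the same bound with $V$ in place of $U$. Moreover, $\Omega=|v'||z'|\,(1/|U|+1/|V|)\le2|v'||z'|/n$. Hence
$$|k_i|\le2|v'||z'|\,\frac{\mu}{n}+S^{\rm im}\,\Omega\quad\text{on }I_i. \tag{16}$$

Extend the affine function $v$ to the whole real line. At distance $d$ from the point where $|v|$ is smallest, we have $|v|\ge|v'|d$. The same holds for $z$. Remove from $I_i$ all points within distance $|I_i|/8$ of these two minimizers. What remains contains a set of measure $|I_i|/2$ on which $\Omega\le16/|I_i|$. Integrating (16) over this set gives
$$|k_i||I_i|\le4\int_{\text{line }i}|v'||z'|\,\frac{\mu}{n}+16S^{\rm im}.$$
Together with (15), this yields $\sum_iw_i|k_i|\le8A+(32N+\tfrac12)S^{\rm im}$. ∎

## Appendix E. Proof of Lemma 3

Call a matrix *bad* if it has a simple eigenvalue with negative real part. This property survives small perturbations. Let $W$ be the $n\times n$ strictly lower triangular matrix of ones, and set
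$$T(\theta)=\begin{pmatrix}I+\theta^2W&\theta\mathbf 1\\ \theta\mathbf 1^{\mathsf T}&1\end{pmatrix},\qquad\ell=\frac{25\pi}{4},\qquad c=\sqrt2\,e^{5\pi/2}.$$
We prove three claims.

- **Claim 1.** There is $c_0\in(0,1)$ such that $T(\theta)\operatorname{diag}(I,c)\,T(\hat\theta)^{\mathsf T}$ is bad whenever $0<\theta\le c_0$, $0\le\hat\theta\le c_0\theta$ and $n=\lfloor\ell/\theta^2\rfloor$.
- **Claim 2.** For $\delta\in(0,1]$ there are a network with $e^{O(1/\delta)}$ buses, a model with error at most $\delta$, and positive diagonal matrices $D,E$ such that $E(L+I)^{-1}D(\hat L+I)^{-1}$ is bad.
- **Claim 3.** Given the data of Claim 2, there is a network with three times as many buses and the same error bound for which (5) is bad, for some set $\mathcal I$ and some nonnegative diagonal $D$.

The lemma follows from these claims. Attach exactly modeled leaves with $D_{ii}=0$ until there are $N$ buses, which does not change (5). Then perturb $D$ to make it positive.

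**Proof of Claim 1.** It suffices to show that the matrix is eventually bad along every sequence with $\theta\to0$ and $\hat\theta/\theta\to0$. Along such a sequence, $\|T(\theta)\|\le1+\ell+\sqrt\ell$ and
$$\|T(\hat\theta)-I\|\le n\hat\theta^2+\sqrt n\,\hat\theta\to0.$$
So the matrix differs from $T(\theta)\operatorname{diag}(I,c)$ by $o(1)$ in spectral norm.

The row and column sums of $W^k$ are at most $n^k/k!$. Hence, for $\operatorname{Re}\nu<0$, the matrix $Q(\nu)=((\nu-1)I-\theta^2W)^{-1}$ has norm at most $e^{\ell}$. Forward substitution gives
$$1+\theta^2\,\mathbf 1^{\mathsf T}Q(\nu)\mathbf 1=\Big(1+\frac{\theta^2}{\nu-1}\Big)^n.$$
Consider $\nu I-T(\theta)\operatorname{diag}(I,c)T(\hat\theta)^{\mathsf T}$ on the open left half-plane. By these estimates its leading $n\times n$ block is eventually invertible there, and the Schur complement of that block converges locally uniformly to
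$$f(\nu)=\nu-c\,e^{\ell/(\nu-1)}.$$
At $\nu_0=-1-\mathbf i$ we have $\ell/(\nu_0-1)=-5\pi/2+5\pi\mathbf i/4$, so $f(\nu_0)=0$. Also $f'(\nu_0)=1+\ell(-7+\mathbf i)/25\ne0$. By Hurwitz's theorem, the matrix eventually has a simple eigenvalue near $\nu_0$.

**Proof of Claim 2.** Take a main feeder $0,u_0,u_1,\dots,u_{n+1}$ whose lines have true and modeled length $\varrho$. For $1\le j\le n$, attach to $u_j$ a lateral path of $m$ lines that ends at a bus $p_j$. Each lateral line has true length $1$ and modeled length $e^\delta$. We choose $m$ and $n$ below.

The matrix $Y=(L+I)^{-1}$ has positive entries. If $k$ lies on the path from $i$ to $j$, then $Y_{ij}=Y_{ik}Y_{kj}/Y_{kk}$. Indeed, as functions of $i$, both sides solve the same homogeneous equations on the part of the tree that $k$ separates from $j$, and they agree at $k$. So the numbers
$$g(i,j)=Y_{ij}/\sqrt{Y_{ii}Y_{jj}}$$
are multiplicative along paths.

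As $\varrho\to\infty$, the matrix $L+I$ becomes block diagonal. Hence $g(u_j,u_k)\to0$ for $j\ne k$, and $g(u_j,p_j)$ tends to its value $\theta$ for an isolated lateral. Solving the three-term recurrence on that lateral gives
$$\theta=\frac{\cosh(\omega/2)}{\cosh((m+\frac12)\omega)}\in[e^{-m\omega},\,2e^{-m\omega}],\qquad2\cosh\omega=3.$$
The same holds for $\hat Y=(\hat L+I)^{-1}$, with $\hat\theta$ defined by $2\cosh\hat\omega=2+e^\delta$.

We have $1/5<\omega<1$, and the mean value theorem gives $\hat\omega-\omega\ge\delta/5$. So the choice $m=\lceil5\delta^{-1}\log(2/c_0)\rceil$ gives $\theta\le c_0$ and $\hat\theta\le c_0\theta$. With $n=\lfloor\ell/\theta^2\rfloor\le\ell e^{2m}$, the network has $n(m+1)+2=e^{O(1/\delta)}$ buses.

Now consider the submatrix of $g$ with rows $\mathcal R=(p_1,\dots,p_n,u_{n+1})$ and columns $\mathcal S=(p_1,\dots,p_n,u_0)$. Divide the row of $p_j$ or $u_j$ by $g(u_0,u_j)$. Multiply the column of $p_k$ or $u_k$ by $g(u_0,u_k)$. With $\theta_j=g(u_j,p_j)$, the entries become the following.

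| Position | Entry |
|---|---|
| $(p_j,p_j)$ and $(u_{n+1},u_0)$ | $1$ |
| $(p_j,p_k)$ with $j>k$ | $\theta_j\theta_k$ |
| $(p_j,p_k)$ with $j<k$ | $\theta_j\theta_k\,g(u_j,u_k)^2$ |
| $(p_j,u_0)$ and $(u_{n+1},p_j)$ | $\theta_j$ |

Thus there are positive diagonal matrices, depending on $\varrho$, such that as $\varrho\to\infty$,
$$P_1Y[\mathcal R,\mathcal S]P_2\to T(\theta),\qquad\hat P_1\hat Y[\mathcal R,\mathcal S]\hat P_2\to T(\hat\theta).$$
Put $E=\hat P_1P_1$ on $\mathcal R$ and $D=P_2\operatorname{diag}(I,c)\hat P_2$ on $\mathcal S$, and extend both by zero. Then $EYD\hat Y$ has the same nonzero eigenvalues, with multiplicities, as
$$P_1Y[\mathcal R,\mathcal S]P_2\operatorname{diag}(I,c)\big(\hat P_1\hat Y[\mathcal R,\mathcal S]\hat P_2\big)^{\mathsf T}.$$
By Claim 1 it is bad for large $\varrho$. Finally, perturb $D$ and $E$ to make them positive.

**Proof of Claim 3.** For invertible $A,\hat A$ and $\nu\ne0$,
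$$\det\begin{pmatrix}A&-D\\-E/\nu&\hat A\end{pmatrix}=\det A\,\det\hat A\,\det\big(I-EA^{-1}D\hat A^{-1}/\nu\big). \tag{17}$$
So the nonzero eigenvalues of $EA^{-1}D\hat A^{-1}$, with multiplicities, are the zeros of the determinant of the system $Av=Dz$, $\hat Az=Ev/\nu$.

To each bus $i$ of the network in Claim 2, attach a path $i,i',i''$. Its two lines are modeled exactly and have lengths $1$ and $\rho_i=\epsilon\sqrt{2E_{ii}}$. Let $\mathcal I$ be the set of new buses. Define diagonal matrices $\tilde D$ and $\tilde E$ as follows:

- $\tilde D$ equals $D_{ii}$ at $i$, zero at $i'$, and $\epsilon^{-2}$ at $i''$.
- $\tilde E$ equals $\epsilon^{-2}$ on $\mathcal I$ and zero elsewhere.

Form the system above from $\tilde D$, $\tilde E$ and the two Laplacians of the enlarged network. At the old buses it reads
$$((L+I)v)_i-v_{i'}=D_{ii}z_i,\qquad((\hat L+I)z)_i-z_{i'}=0. \tag{18}$$
At the new buses it reads
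$$v_{i'}-v_i+(v_{i'}-v_{i''})/\rho_i=0, \tag{19a}$$
$$(v_{i''}-v_{i'})/\rho_i=\epsilon^{-2}z_{i''}, \tag{19b}$$
$$z_{i'}-z_i+(z_{i'}-z_{i''})/\rho_i=\epsilon^{-2}v_{i'}/\nu, \tag{19c}$$
$$(z_{i''}-z_{i'})/\rho_i=\epsilon^{-2}v_{i''}/\nu. \tag{19d}$$
Subtract (19d) from (19c), eliminate $v_{i'}-v_{i''}$ using (19a), and multiply by $\rho_i/2$. This replaces (19c) by
$$\tfrac{\rho_i}{2}(z_{i'}-z_i)+z_{i'}-z_{i''}=E_{ii}(v_i-v_{i'})/\nu.$$
Then multiply (19a) by $\rho_i$, and multiply (19b) and (19d) by $\epsilon^2$. These operations change the determinant by a nonzero factor that does not depend on $\nu$.

As $\epsilon\to0$, the coefficients now converge locally uniformly for $\nu\ne0$. The limiting equations at the new buses are
$$v_{i'}=v_{i''},\qquad z_{i''}=0,\qquad z_{i'}-z_{i''}=E_{ii}(v_i-v_{i'})/\nu,\qquad v_{i''}/\nu=0.$$
They give $v_{i'}=0$ and $z_{i'}=E_{ii}v_i/\nu$, so (18) becomes
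$$(L+I)v=Dz,\qquad(\hat L+I)z=Ev/\nu.$$
Up to a sign and a power of $\nu$, the limiting determinant is therefore (17) with $A=L+I$ and $\hat A=\hat L+I$. By Claim 2 it has a simple zero in the open left half-plane. By Hurwitz's theorem, so does the determinant of the enlarged system for small $\epsilon$. Since $\tilde E$ is a positive multiple of the indicator matrix of $\mathcal I$, the loop matrix (5) of the enlarged network, formed with $\tilde D$, is bad. ∎
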